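# Personalized Pricing without Price Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a seller who has charged every customer the same price and wants to personalize prices from those records alone. Valuations are linear in $d$ customer features, plus independent noise of unknown distribution. We assume that the features are log-concave, that the purchase rate is bounded away from zero, and that the noise has a bounded density and satisfies either a monotone hazard rate condition or a single-crossing condition. If the historical price was the best single price, a polynomial-time algorithm turns $n$ records into personalized prices whose average revenue is within $n^{-1/3}+\sqrt{d/n}$, up to logarithmic factors, of that of a seller who knows demand. No price experiment on $n$ customers, even an adaptive one, has a better worst-case rate over this class. Up to logarithms, the best single price is therefore a minimax optimal experiment. If the aggregate elasticity at the historical price differs from one by $\eta\le 1/2$, the bound grows by a term of order $\eta$. We show that this term is unavoidable and that the shape condition on the noise cannot be dropped.

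## 1 Introduction

A firm that wants to tailor prices to its customers is usually told to begin by randomizing them. Chen et al. [2022] give this advice a statistical foundation. They fit a logit model to past transactions and bound the revenue lost against an oracle who knows demand. Their eigenvalue assumption requires historical prices to vary, and their airline application uses a month of randomized fees.

Many firms have no such data. They have settled on one price, and they are reluctant to charge identical customers different amounts. They do have a long record of who bought at that price and who did not. In this paper we ask how much that record is worth in comparison with an experiment.

Consider an airline that has always charged 20 euros for a seat reservation. Suppose that the features of traveler A raise her valuation by 5 euros relative to traveler B. In an additive valuation model, B responds to 20 euros as A would respond to 25. Each past customer thus tests some price on behalf of each future customer.

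Two obstacles remain. First, purchase decisions at one price do not reveal that the difference is 5 euros rather than 2. This is resolved by the seller's first-order condition, a device familiar from empirical economics. Second, the past customers who test the *optimal* price for A might be rare or absent. We show that the same first-order condition, together with a shape condition on the noise, prevents this.

Our main contributions are the following. The upper bounds assume log-concave features, a bounded noise density, a purchase rate bounded away from zero, and one of the two shape conditions in Assumption 3.

1. *Revenue Bound without Price Variation:* Given $n$ records at the best single price, our algorithm has an average revenue gap of order $n^{-1/3}+\sqrt{d/n}$, up to logarithms (Theorem 5.5). We also bound the gap for each individual customer whose valuation index lies inside the population's range. The algorithm knows neither the noise distribution nor the feature distribution, and the bound holds however weak the effect of the features.

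2. *Optimality among All Experiments:* A seller who chooses $n$ prices adaptively, after seeing each customer's features, cannot improve this rate in the worst case over the same class (Theorem 5.8). For the subclass with a monotone hazard rate, we prove the same against every non-adaptive experiment, including randomized trials.

3. *Extensions:* We treat two further cases.

   (a) If the aggregate elasticity at the historical price is off by $\eta\le1/2$, the additional loss is of order $\eta$, which is tight up to logarithms. Without a shape condition, single-price data can leave a constant gap at every sample size.

   (b) With Gaussian features of which only $s$ matter, $d$ can be replaced by $s\log d$.

All of these results rest on valuations being additive in money. That assumption is standard in feature-based pricing, but single-price data cannot test it.

## 2 Literature Review

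Our work joins two themes: feature-based pricing with unknown noise, and pricing from data with little price variation.

Chen et al. [2022] prove an $n^{-1/2}$ revenue gap under logit demand. When the logit model is wrong, their bound concerns revenue under the best-fitting logit model rather than true revenue. Javanmard and Nazerzadeh [2019] study online pricing with linear valuations and parametric log-concave noise. For unknown noise with a Lipschitz distribution function, Tullii et al. [2024] obtain regret $\tilde O((dT)^{2/3})$, matching in $T$ the lower bound of Xu and Wang [2022]. They share observations across customers through the additive structure, as we do. Recent work treats discontinuous demand [Xu and Wang, 2026] and smoother demand [Chai et al., 2026, Fan et al., 2026]. All of these methods learn from varying prices. Their regret also counts the cost of exploration, whereas our lower bound lets the experimenter explore for free.

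Bian et al. [2024] bound demand at unobserved prices by monotonicity, and pay an additional cost when the optimal price is unobserved. Allouah et al. [2023] find the fraction of optimal revenue that can be guaranteed from the purchase rate at one price, without features. Bu et al. [2022] combine a single historical price with subsequent online learning under linear demand. In their model, a historical price close to the optimum is the least informative.

The closest ideas come from econometrics. Manski [1988] studies identification of binary response models up to scale, and Lewbel [2000] uses a covariate with large support to trace out the noise distribution. Shiller [2020] recovers price sensitivity in a parametric model of Netflix demand from the firm's first-order condition, and then simulates personalized prices. Chou and Kumar [2024] identify willingness to pay without price variation by using data on usage. We borrow the use of the first-order condition to fix the scale. What is new, to our knowledge, is that this condition also replaces the large-support assumption, and that the resulting finite-sample rate equals that of the best experiment.

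Several of our tools are adapted from elsewhere. The direction estimator combines differencing of sorted observations [Yatchew, 1997], perceptron-type updates [Kalai and Sastry, 2009] and geometric step sizes [Goffin, 1977]. The scale estimator is an average derivative [Härdle and Stoker, 1989]. The pricing step applies pessimism [Jin et al., 2021] to a multiscale confidence bound [Dümbgen, 2003]. The adaptive lower bound hides bumps in the demand curve, following Kleinberg and Leighton [2003].

Section 3 gives the model and Section 4 the algorithm. Section 5 contains the upper and lower bounds, and Section 6 the extensions. Proofs of the lemmas and lower bounds are in the appendices.

## 3 The Model

A customer with features $z\in\mathbb R^d$, $d\ge2$, has valuation $\langle\gamma,z\rangle+\xi$ and buys when it is at least the price. The vector $\gamma\neq0$ is unknown. The noise $\xi$ is independent of $z$, has an unknown distribution, and absorbs any intercept. We choose the unit of money so that the historical price is $1$.

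Call $x=\langle\gamma,z\rangle$ the customer's *index*, and write $X$ for the index of a random customer. Let $G(t)=\mathbb P(\xi\ge1-t)$. The expected revenue from price $p\ge 0$ is

$$f_z(p)=p\,G(x+1-p).\tag{1}$$

We call $t=x+1-p$ the *offset* of the price. A customer at offset $t$ buys with the same probability as a past customer of index $t$.

The oracle revenue is $f_z^*=\sup_{p\ge0}f_z(p)$. The average revenue gap of a policy $\hat p$ is

$$\operatorname{Gap}(\hat p)=\mathbb E_z\big[f_z^*-f_z(\hat p(z))\big].$$

The data are $n$ independent records $(z_i,y_i)$, where $y_i$ indicates a purchase at price $1$.

Aggregate demand at a common price $p$ is $D(p)=\mathbb E\,G(X+1-p)$. The purchase rate and the aggregate elasticity at the historical price are

$$q=\mathbb E\,G(X),\qquad \mathcal E=-\frac{D'(1)}{D(1)}=\frac{\mathbb E\,G'(X)}{q}.\tag{2}$$

Put $\eta=|\mathcal E-1|$. If $1$ is the best single price, meaning that it maximizes $pD(p)$, then $\eta=0$.

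Finally, write $\sigma=\|\gamma\|$ and $w^*=\gamma/\sigma$, and let $U=\langle w^*,z\rangle$ and $\tilde G(u)=G(\sigma u)$. By (2),

$$\mathbb E\,\tilde G'(U)/q=\mathcal E\sigma.\tag{3}$$

The left side is determined by the distribution of the records. When $\mathcal E=1$, it gives the monetary scale $\sigma$.

**Remark 3.1.** *Logistic noise gives the continuous-price model, without interaction terms, in Remark 3.1 of Chen et al. [2022]. Their model with a free coefficient for each price is not additive in money and is not covered here.*

## 4 Algorithm

The algorithm uses the following statistic. Given a vector $w$ and a batch of an even number $M$ of records, sort the batch by $\langle w,z_i\rangle$. Pair the first record with the second, the third with the fourth, and so on. Define

$$S(w)=\frac1M\sum_{\text{pairs }(i,i')}(y_i-y_{i'})(z_i-z_{i'}).$$

For a unit vector $w$, let $S^\perp(w)$ be the component of $S(w)$ orthogonal to $w$. Paired customers look alike along $w$, so systematic differences in their decisions point toward $w^*$.

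---

**Algorithm 1** Single-Price Personalization

**Input:** $n$ records, split into three parts of size $N=\lfloor n/3\rfloor$.

**Output:** A pricing policy $\hat p$.

1. *Direction (first part).* Let $\chi=1/\log n$, $T=\lceil\log^4n\rceil$ and $r_k=\sqrt2\,(1-\chi^2/4)^{(k-1)/2}$. Form $T$ batches of size $M=2\lfloor N/(2T)\rfloor$. On the first, set $w_1=S(0)/\|S(0)\|$. For $k=1,\dots,T-1$, use a fresh batch and let $w_{k+1}$ be the unit vector in the direction of
$$w_k+\frac{\chi r_k}{2}\,\frac{S^\perp(w_k)}{\|S^\perp(w_k)\|}.$$
Set $\hat w=w_T$.

2. *Scale (second part).* Let $h=n^{-1/3}$. Let $N_k$ be the number of records with $\langle\hat w,z_i\rangle\in[kh,(k+1)h)$, and $\bar y_k$ their purchase rate. Compute
$$\hat A=\sum_{k\in\mathbb Z}W_k(\bar y_{k+1}-\bar y_k),\qquad W_k=\frac{\min(N_k,N_{k+1})}{Nh}.$$
Divide $\hat A$ by the purchase rate of this part and clip to $[0,\log n]$ to obtain $\hat\sigma$. Set $\hat\gamma=\hat\sigma\hat w$.

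3. *Demand (third part).* Number the records in increasing order of $\hat X_i=\langle\hat\gamma,z_i\rangle$, and set
$$\hat G_j=\max_{i\le j}\left(\frac{y_i+\dots+y_j}{j-i+1}-\sqrt{\frac{2\log n}{j-i+1}}\right)_+.$$

4. *Policy.* For a new customer $z$, let $p_j=(1+\langle\hat\gamma,z\rangle-\hat X_j)_+$. Offer the price $p_j$ that maximizes $p_j\hat G_j$.

---

Ties are broken by record number, undefined ratios are zero, and $w_1$ is any unit vector if $S(0)=0$. Fitting takes $O(nd+n^2)$ operations, and each new customer takes $O(n+d)$.

## 5 Theory: Learning from a Single Price

### 5.1 Notation and Preliminaries

Norms are Euclidean unless marked otherwise, and $n\ge3$. The constants $c,C>0$ may change from line to line. They depend only on the numbers $L\ge1$ and $\kappa\in(0,1/2]$ in the assumptions below. We write $A\lesssim B$ if $A\le C(\log n)^{C'}B$ for a universal exponent $C'$.

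Let $\pi_w$ be the density of $\langle w,z\rangle$, and let

$$m(x)=\min\{\mathbb P(X\le x),\ \mathbb P(X\ge x)\}.$$

This is the fraction of customers whose index is more extreme than $x$.

### 5.2 Theoretical Results for Single-Price Data

**Assumption 1** (Features)**.** *The vector $z$ has a log-concave density, with $\|\mathbb Ez\|\le1$ and $\frac12I\preceq\operatorname{Cov}(z)\preceq2I$.*

After standardization, this includes every nondegenerate Gaussian distribution and the uniform distribution on any convex body.

**Assumption 2** (Demand)**.** *The function $G$ is $L$-Lipschitz, $q\ge\kappa$, and $\eta\le1/2$.*

**Assumption 3** (Shape)**.** *At least one of the following holds.*

*(a) Monotone hazard rate: $G$ is log-concave.*

*(b) Single crossing: there is an $x_0$ with $m(x_0)\ge\kappa$ such that $G'\ge G$ almost everywhere below $x_0$ and $G'\le G$ almost everywhere above $x_0$.*

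Condition (a) covers logistic, Gaussian, exponential and uniform noise. For (b), note that $G'(x)/G(x)$ is the elasticity of a customer of index $x$ at the historical price. The condition says that customers below a threshold are elastic and those above it are inelastic. It allows revenue curves with many local maxima.

We use the following consequences of log-concavity.

**Lemma 5.1.** *Under Assumptions 1 and 2, the following hold for all unit vectors $w,w'$.*

1. *The density $\pi_w$ is log-concave, with $\pi_w(t)\le Ce^{-c|t|}$. Every two-dimensional orthogonal projection of $z$ has density at most $Ce^{-c\|\cdot\|}$.*
2. *$\|\pi_w-\pi_{w'}\|_{L^1}\le C\|w-w'\|$.*
3. *$\sigma\le C$. The function $m$ is log-concave, the density of $X$ at $t$ is at least $c\,m(t)$, and $|t|\le C\log(1/m(t))$.*

#### 5.2.1 Estimation Error Bound

We first show that the coefficients can be recovered in monetary units. No shape condition is needed for this step.

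**Theorem 5.2** (Parameter Convergence Rate)**.** *Under Assumptions 1 and 2, with probability at least $1-\frac1{2n}$,*

$$\|\hat\gamma-\gamma\|\lesssim n^{-1/3}+\sqrt{d/n}+\eta.$$

The proof uses two lemmas, proved in Appendix B. When $\sigma$ is small the direction is hard to learn, but it also matters less. Both lemmas therefore measure the direction error after multiplying by $\sigma$.

**Lemma 5.3** (Direction)**.** *Under Assumptions 1 and 2, with probability at least $1-\frac1{4n}$, we have $\sigma\|\hat w-w^*\|\lesssim\sqrt{d/n}$.*

**Lemma 5.4** (Scale)**.** *Under Assumptions 1 and 2, for any unit vector $\hat w$ independent of the second part of the data, with probability at least $1-\frac1{4n}$,*

$$|\hat\sigma-\mathcal E\sigma|\lesssim n^{-1/3}+\sigma\|\hat w-w^*\|.$$

*Proof of Theorem 5.2.* Apply the two lemmas and $\sigma\le C$ to

$$\|\hat\gamma-\gamma\|\le|\hat\sigma-\mathcal E\sigma|+\eta\sigma+\sigma\|\hat w-w^*\|.\qquad\square$$

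#### 5.2.2 Revenue Bound

**Theorem 5.5** (Revenue Convergence Rate)**.** *Under Assumptions 1, 2 and 3, with probability at least $1-\frac1n$, Algorithm 1 satisfies*

$$\operatorname{Gap}(\hat p)\lesssim n^{-1/3}+\sqrt{d/n}+\eta.\tag{4}$$

*On the same event, simultaneously for all $z$ whose index $x$ has $m(x)>0$,*

$$f_z^*-f_z(\hat p(z))\lesssim(n\,m(x))^{-1/3}+\sqrt{d/n}+\eta+|\langle\hat\gamma-\gamma,z\rangle|.\tag{5}$$

*The bound (4) also holds for $\mathbb E\operatorname{Gap}(\hat p)$. If the historical price is the best single price, then $\eta=0$.*

The main step is the next lemma. It says that, for a typical new customer, a fraction of order $h$ of past customers tested a price whose revenue is within order $h+\eta$ of optimal. A uniformly randomized price experiment would give coverage of the same order.

**Lemma 5.6** (Coverage)**.** *Suppose Assumptions 1, 2 and 3 hold. Let $z$ have index $x$ with $m(x)>0$, and put $\ell_x=\log(1/m(x))$. Then $f_z^*\le C\ell_x$. For every $h\in(0,1]$ there is an interval $[a,b]$ with $|b|\le C\ell_x$ such that*

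$$\mathbb P(X\in[a,b])\ge c\,h\,m(x)\qquad\text{and}\qquad(1+x-b)\,G(a)\ge f_z^*-Ch\ell_x-C\eta.$$

To see why, suppose that (a) holds, that a customer's optimal price exceeds $1$, and that its offset lies below nearly all past indices. Then nearly all past customers were inelastic, so the historical price was too low.

The second lemma shows that the algorithm competes with every interval that contains enough past customers. Both are proved in Appendix C.

**Lemma 5.7** (Comparison)**.** *Suppose Assumptions 1 and 2 hold and $\hat\gamma$ is independent of the third part of the data. With probability at least $1-\frac1{2n}$, for all $z$ and all intervals $[a,b]$ with $|x|,|b|\le C\log n$ and $\mu=\mathbb P(X\in[a,b])>0$,*

$$(1+x-b)\,G(a)-f_z(\hat p(z))\lesssim(n\mu)^{-1/2}+\|\hat\gamma-\gamma\|+|\langle\hat\gamma-\gamma,z\rangle|.$$

*Proof of Theorem 5.5.* If $m(x)\ge1/n$, take $h=(n\,m(x))^{-1/3}$ in Lemma 5.6. The resulting interval has $(n\mu)^{-1/2}\le Ch$, so Lemma 5.7 and Theorem 5.2 give (5). If $m(x)<1/n$, then (5) follows from $f_z^*\le C\ell_x\lesssim(n\,m(x))^{-1/3}$.

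The variable $m(X)$ is uniform on $(0,1/2)$, so $\mathbb E\,m(X)^{-1/3}<2$. Also $\mathbb E_z|\langle\hat\gamma-\gamma,z\rangle|\le C\|\hat\gamma-\gamma\|$. Averaging (5) gives (4). Since $\mathbb E_zf_z^*\le C$, the failure event adds at most $C/n$ to the expectation. $\square$

### 5.3 Theoretical Results for Price Experiments

An *experiment* observes $n$ independent customers in turn. It chooses each price, possibly at random, from the current features and all earlier records. It then outputs a policy $\hat p$. It is *non-adaptive* if its prices do not depend on earlier purchase decisions. The experimenter pays nothing for exploring, knows the feature distribution, and knows that $1$ is the best single price.

**Theorem 5.8** (Lower Bound for Experiments)**.** *There are universal constants $c,\kappa_0>0$ such that the following holds for $L\ge2$, $\kappa\le\kappa_0$ and all $n,d$. For every experiment there is an instance with $z\sim N(0,I_d)$ that satisfies Assumptions 1, 2 and 3, has best single price $1$, and gives*

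$$\mathbb E\operatorname{Gap}(\hat p)\ge c\min\big\{1,\ n^{-1/3}+\sqrt{d/n}\big\}.$$

*If the experiment is non-adaptive, the instance can be chosen to satisfy Assumption 3(a).*

The proof is in Appendix D. Charging $1$ to everyone is itself an experiment. Over the instances with best single price $1$, Theorems 5.5 and 5.8 therefore show that a small gap $\varepsilon$ requires $\varepsilon^{-3}+d\varepsilon^{-2}$ records, up to logarithms, whether or not the seller experiments.

## 6 Extensions of Theory

### 6.1 Misspecified Setting

Theorem 5.5 already allows a suboptimal historical price. The next result shows that its dependence on $\eta$ is correct and that some shape condition is needed. The proof is in Appendix E.

**Theorem 6.1.** *There are universal constants $c,\kappa_0>0$ such that the following holds for $L\ge2$ and $\kappa\le\kappa_0$. In each case below there are two instances that satisfy Assumptions 1 and 2 and generate the same distribution of records at price $1$.*

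1. *For any $\eta_0\in(0,1/2]$: both instances satisfy Assumption 3(a) and $\eta\le\eta_0$, and every policy has gaps summing to at least $c\eta_0$.*
2. *Both instances have best single price $1$, and every policy has gaps summing to at least $c$. Here Assumption 3 is not imposed.*

### 6.2 High-Dimensional Setting

The dimension enters the analysis only through Step 1. For Gaussian features, a simple replacement for that step exploits sparsity.

**Theorem 6.2.** *Suppose $z\sim N(0,I_d)$, Assumptions 2 and 3 hold, and $\gamma$ has at most $s$ nonzero entries, with $s$ known. In Step 1, obtain $\hat w$ by keeping the $s$ entries of $\frac1N\sum_iy_iz_i$ that are largest in absolute value and normalizing. Then, with probability at least $1-\frac1n$,*

$$\operatorname{Gap}(\hat p)\lesssim n^{-1/3}+\sqrt{\frac{s\log d}{n}}+\eta.$$

*Proof.* Gaussian integration by parts gives $\mathbb E[yz]=\mathcal Eq\,\gamma$, whose norm is at least $\kappa\sigma/2$. The coordinates of $yz$ are sub-Gaussian. With probability at least $1-\frac1{4n}$, each is therefore estimated to within $\lambda=C\sqrt{\log(nd)/n}$. After thresholding, at most $2s$ coordinates are in error, each by at most $2\lambda$. Hence $\sigma\|\hat w-w^*\|\le C\sqrt s\,\lambda$. Use this in place of Lemma 5.3 in the proofs of Theorems 5.2 and 5.5. $\square$

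## 7 Extensions and Future Work

Under our assumptions, a seller who has found the best single price already holds data that support personalization at the minimax rate. The results also apply to personalized cost-plus pricing of several products when the features shift all valuations equally. If product $j$ has cost $c_j$, valuation $\langle\gamma,z\rangle+\xi_j$ and price $c_j+p$, then expected profit has the form (1) with $\xi=\max_j(\xi_j-c_j)$. The assumptions must then hold for this $\xi$.

Our comparison concerns worst-case rates, and we have not evaluated the algorithm numerically. Experiments may improve the constants, and they can test additivity. We also do not claim that adaptivity is useless within the monotone hazard rate subclass. Natural next steps are to treat smoother noise, categorical features, and features that affect different products differently.

## References

A. Allouah, A. Bahamou, and O. Besbes. Optimal pricing with a single point. *Management Science*, 2023.

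Z. Bian, L. Wang, and Z. Qi. A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126, 2024.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 1999.

J. Bu, D. Simchi-Levi, and Y. Xu. Online pricing with offline data: Phase transition and inverse square law. *Management Science*, 2022.

J. Chai, Y. Duan, J. Fan, and K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

X. Chen, Z. Owen, C. Pixton, and D. Simchi-Levi. A statistical learning approach to personalization in revenue management. *Management Science*, 2022. Numbering refers to the working paper.

C. Chou and V. Kumar. Estimating demand for subscription products: Identification of willingness to pay without price variation. *Marketing Science*, 2024.

L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 2003.

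Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 1977.

W. Härdle and T. Stoker. Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 1989.

A. Javanmard and H. Nazerzadeh. Dynamic pricing in high-dimensions. *Journal of Machine Learning Research*, 2019.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? In *ICML*, 2021.

A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 2016.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

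A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 2000.

C. Manski. Identification of binary response models. *Journal of the American Statistical Association*, 1988.

B. Shiller. Approximating purchase propensities and reservation prices from broad consumer tracking. *International Economic Review*, 2020.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

M. Tullii, S. Gaucher, N. Merlis, and V. Perchet. Improved algorithms for contextual dynamic pricing. In *NeurIPS*, 2024.

J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. In *AISTATS*, 2022.

J. Xu and Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

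## A Proof of Lemma 5.1

We use three known facts.

- Marginals, convolutions, distribution functions and survival functions of log-concave densities are log-concave (Prékopa's theorem).
- A log-concave density on $\mathbb R^k$ with mean zero and identity covariance is at most $C_ke^{-c_k\|\cdot\|}$ [Kim and Samworth, 2016].
- A log-concave density on $\mathbb R$ with variance $v$ is at least $1/\sqrt{12v}$ at its median [Bobkov, 1999].

Part 1 follows from the first two facts and the moment bounds in Assumption 1.

For part 2, let $\varphi$ be the density of the projection of $z$ onto a plane containing $w$ and $w'$. Let $O$ be the rotation of that plane taking $w$ to $w'$, and put $\theta=\|w-w'\|$. The set $K_s=\{\varphi>s\}$ is convex and lies in the centered disc of radius $\rho_s=C\log(C/s)$. Each of $K_s$ and $O^{-1}K_s$ lies within distance $\theta\rho_s$ of the other. By Steiner's formula, their symmetric difference has area at most $C\theta\rho_s^2$. Therefore

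$$\|\pi_w-\pi_{w'}\|_{L^1}\le\|\varphi-\varphi\circ O\|_{L^1}\le\int_0^CC\theta\rho_s^2\,ds\le C\theta.$$

For part 3, the density $\pi_X$ of $X$ is at most $C/\sigma$, and $\int G'=1$. Thus $\kappa/2\le\mathbb EG'(X)\le C/\sigma$, which bounds $\sigma$. Let $F$ be the distribution function of $X$. Both $F$ and $1-F$ are log-concave, so $m$ is too. For the same reason, $\pi_X/m$ is smallest at the median, where it is at least $c/\sigma\ge c$. The bound on $|t|$ follows from part 1, $\sigma\le C$ and $m\le1/2$. $\square$

## B Proofs of Lemmas Used to Prove Theorem 5.2

We may take $n$ larger than any constant, since the claims are otherwise trivial. For the same reason, in Lemma 5.3 we may assume $M\ge d\log^4n$. Below, "with high probability" means with probability at least $1-Cn^{-2}$.

Let $\zeta=C\sqrt{d/M}\,\log^{3/2}n$ for a large constant $C$. Put $\rho=\zeta\log n$, so that $\rho\lesssim\sqrt{d/n}$.

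**Lemma B.1.** *Fix a unit vector $w$ with $\theta=\|w-w^*\|\le3/2$ and $\sigma\theta\ge\rho$. With high probability,*

$$\langle S^\perp(w),w^*\rangle\ge c\sigma\theta^2\qquad\text{and}\qquad\|S^\perp(w)\|\le C\sigma\theta.$$

*Also, if $\sigma\ge\rho$, then $\langle S(0),w^*\rangle>0$ with high probability.*

*Proof.* Write $t_i=\langle w,z_i\rangle$ and $u_i=\langle w^*,z_i\rangle$. Let $\Delta$ denote the difference within a pair, and define

$$\bar S=\frac1M\sum_{\text{pairs}}\Delta\tilde G(u)\,\Delta z.$$

*Upper bounds.* By Lemma 5.1, with high probability every $|t_i|$ and every coordinate of every $z_i$ is at most $C\log n$ in absolute value. Given the features, Hoeffding's inequality in each coordinate gives $\|S(w)-\bar S\|\le\zeta$ with high probability.

We also use the matrix Chernoff bound [Tropp, 2012]. Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose sum has expectation of norm at most $\mu$. The bound states that the sum has norm at most $2\mu$ except with probability $d(e/4)^{\mu/R}$. Apply it to the matrices $z_iz_i^T$, set to zero when their norm exceeds $R=Cd\log^2n$, with $\mu=3M$. With high probability, $\|\frac1M\sum_iz_iz_i^T\|_{\rm op}\le6$.

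Because the pairs are adjacent in sorted order,

$$\frac1M\sum(\Delta t)^2\le\frac{(\max_it_i-\min_it_i)^2}{M}\le\frac{C\log^2n}{M}\le\frac{C\theta^2}{\log^2n}.$$

The last step uses $\theta\ge\rho/\sigma\ge c\rho$. Since $\Delta u=\Delta t+\langle w^*-w,\Delta z\rangle$, we get $\frac1M\sum(\Delta u)^2\le C\theta^2$. As $|\Delta\tilde G|\le L\sigma|\Delta u|$, the Cauchy–Schwarz inequality gives

$$\|\bar S\|\le C\sigma\theta,\qquad|\langle\bar S,w\rangle|\le C\sigma\theta^2/\log n.\tag{6}$$

*Many records lie where $\tilde G$ increases.* Let $A=\{u:\tilde G'(u)\ge\sigma\kappa/4\}$ and $\nu=\kappa/(4L)$. Since $\mathbb E\tilde G'(U)\ge\sigma\kappa/2$ and $\tilde G'\le L\sigma$, we have $\mathbb P(U\in A)\ge\nu$.

For $r\in(0,1]$, call $u\in A$ *good* if both $A\cap[u-r,u]$ and $A\cap[u,u+r]$ have Lebesgue measure at least $\beta r$. In each cell $[kr,(k+1)r)$, the points of $A$ that are not good have measure at most $2\beta r$. By the density bound in Lemma 5.1, their total probability is at most $C\beta$. Choose the constant $\beta$ so that this is at most $\nu/2$. With high probability, at least $\nu M/4$ records are good, so at least $\nu M/8$ pairs contain a good record.

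*Few pairs are close.* Write $w^*=w\cos\vartheta+v\sin\vartheta$ with $v$ a unit vector orthogonal to $w$. Since $\theta\le 3/2$, we have $\sin\vartheta\ge\theta/2$. Take $r=\lambda\theta/2$ for a small constant $\lambda$.

Given all the $t_i$, the pairing is fixed and the records are independent. Given also its partner, the event $|\Delta u|<r$ confines $\langle v,z_i\rangle$ to an interval of length at most $2\lambda$. Let $\varphi(t,s)$ be the joint density of $(\langle w,z\rangle,\langle v,z\rangle)$. The conditional probability of the event is then at most

$$Q(t_i)=\min\{1,\ 2\lambda\sup_s\varphi(s\mid t_i)\}.$$

Moreover, $\mathbb EQ(t_i)\le2\lambda\int\sup_s\varphi(t,s)\,dt\le C\lambda$. Apply Hoeffding's inequality first to $\sum_iQ(t_i)$ and then, conditionally, to the pairs. For small $\lambda$, with high probability at most $\nu M/16$ pairs have $|\Delta u|<r$.

*Conclusion.* At least $\nu M/16$ pairs have a good record and $|\Delta u|\ge r$. Each of them has $\Delta\tilde G\,\Delta u\ge\sigma\kappa\beta r^2/4$. All other pairs have $\Delta\tilde G\,\Delta u\ge0$. Thus $\langle\bar S,w^*\rangle\ge c\sigma\theta^2$.

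The vector $w^*-\langle w,w^*\rangle w$ has norm at most $\theta$, and $\zeta\le\sigma\theta/\log n$. By (6),

$$\langle S^\perp(w),w^*\rangle\ge c\sigma\theta^2-C\sigma\theta^2/\log n-\zeta\theta\ge c\sigma\theta^2/2,$$

and $\|S^\perp(w)\|\le\|\bar S\|+\zeta\le C\sigma\theta$.

For $w=0$ the pairing does not depend on the data, and $\mathbb P(|\Delta u|<\lambda)\le C\lambda$. The same count with $r=\lambda$ gives $\langle S(0),w^*\rangle\ge c\sigma-\zeta>0$. $\square$

*Proof of Lemma 5.3.* If $\sigma<2\rho$, then $\sigma\|\hat w-w^*\|\le4\rho$ and we are done. Otherwise, put $\theta_k=\|w_k-w^*\|$ and $B_k=\max\{r_k,2\rho/\sigma\}\le\sqrt2$. We show by induction that $\theta_k\le B_k$. The case $k=1$ is the last claim of Lemma B.1.

Each step is orthogonal to $w_k$, so normalizing is the same as projecting onto the unit ball. This cannot increase the distance to $w^*$. If $\theta_k\le B_k/2$, then

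$$\theta_{k+1}\le(1+\chi)B_k/2\le B_{k+1}.$$

If $\theta_k>B_k/2$, Lemma B.1 applies to the fresh batch. The unit step direction then has inner product at least $c\theta_k\ge\chi\theta_k$ with $w^*-w_k$. Since $\theta_k\ge r_k/2$,

$$\theta_{k+1}^2\le\theta_k^2-\chi^2r_k\theta_k+\chi^2r_k^2/4\le B_k^2-\chi^2r_k^2/4\le B_{k+1}^2.$$

The total failure probability is at most $CTn^{-2}\le\frac1{4n}$. Since $r_T\le1/n$, we obtain $\sigma\theta_T\le C/n+2\rho$. $\square$

*Proof of Lemma 5.4.* Condition on $\hat w$, and put $\theta=\|\hat w-w^*\|$. With high probability, $|\langle\hat w,z_i\rangle|\le C\log n$ and $|\langle\hat w-w^*,z_i\rangle|\le C\theta\log n$ for all $i$.

Let $P_k\le Ch$ be the probability of bin $k$. There are $\lesssim1/h$ bins that meet $[-C\log n,C\log n]$, and the other bins have total probability at most $1/n$. For the former, Bernstein's inequality gives $|N_k/N-P_k|\lesssim\sqrt{h/n}=h^2$ with high probability. The density $\pi_{\hat w}$ is bounded and unimodal, so its total variation is at most $C$ and $\sum_k|P_{k+1}-P_k|\le Ch$. Hence

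$$\sum_k|N_k/N-P_k|\lesssim h,\qquad\sum_k|N_{k+1}-N_k|/N\lesssim h.\tag{7}$$

Let $W$ be the step function equal to $W_k$ on bin $k$. By (7) and the total variation bound, $\|W-\pi_{\hat w}\|_{L^1}\lesssim h$. Lemma 5.1 then gives $\|W-\pi_{w^*}\|_{L^1}\lesssim h+\theta$.

Summing by parts, $\hat A=\sum_ka_k\bar y_k$ with $a_k=W_{k-1}-W_k$. These weights satisfy

$$|a_k|\le\frac{N_k}{Nh},\qquad\sum_k|a_k|\le\sum_k\frac{|N_{k+1}-N_{k-1}|}{Nh}\lesssim1.$$

Given the features, $\hat A$ is a weighted sum of the independent variables $y_i$. Its squared weights sum to $\sum_{k:N_k>0}a_k^2/N_k\lesssim1/(nh)=h^2$. By Hoeffding's inequality, with high probability $\hat A$ is within $\lesssim h$ of its conditional mean.

In a nonempty bin, the conditional mean of $\bar y_k$ is within $\lesssim\sigma(h+\theta)$ of $\tilde G(kh)$. Also $\sum_ka_k\tilde G(kh)=\int W\tilde G'$. By (3),

$$\Big|\int W\tilde G'-\mathcal E\sigma q\Big|\le L\sigma\|W-\pi_{w^*}\|_{L^1}\lesssim\sigma(h+\theta).$$

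Thus $|\hat A-\mathcal E\sigma q|\lesssim h+\sigma\theta$. With high probability, the sample purchase rate is within $\lesssim n^{-1/2}$ of $q\ge\kappa$. Clipping cannot increase the error, because $\mathcal E\sigma\le C\le\log n$. $\square$

## C Proofs of Lemmas Used to Prove Theorem 5.5

*Proof of Lemma 5.6.* Write the revenue as a function of the offset:

$$R_x(t)=(1+x-t)\,G(t),\qquad t\le x+1.$$

We begin with two observations.

First, if $[a,b]\subseteq[t-h,t+h]$ and $t\le x+1$, then

$$(1+x-b)\,G(a)\ge R_x(t)-h-(1+x-t)Lh.\tag{8}$$

Second, for every $t$,

$$\mathbb P(|X-t|\le h)\ge c\,h\,m(t).\tag{9}$$

Indeed, either this probability exceeds $m(t)/2$, or $m\ge m(t)/2$ throughout the interval and the density bound of Lemma 5.1 applies.

Next we choose an optimal offset $t^*$. If $f_z^*=0$, take $t^*=x$. Otherwise, under (a) a maximizer exists because $G$ decays exponentially at $-\infty$. Under (b), write

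$$R_x(t)=e^{x}\cdot\big[(1+x-t)e^{-(x-t)}\big]\cdot\big[e^{-t}G(t)\big].$$

The bracketed factors are nonnegative and unimodal in $t$, with modes $x$ and $x_0$. So some maximizer $t^*$ lies between $x$ and $x_0$. It satisfies $m(t^*)\ge\min\{m(x),\kappa\}\ge\kappa\,m(x)$.

*Case 1: $m(t^*)\ge\kappa\,m(x)/(2L)$.* This case includes (b) and the case $f_z^*=0$. By Lemma 5.1, $|x|$ and $|t^*|$ are at most $C\ell_x$. Hence so are the optimal price and $f_z^*$. By (8) and (9), the interval $[t^*-h,t^*+h]$ has the required properties.

*Case 2: (a) holds, $f_z^*>0$, and $\alpha:=m(t^*)<\kappa\,m(x)/(2L)$.* Put $s=|t^*-x|$. We claim that

$$s\le4(\eta+L\alpha/\kappa)\le3.\tag{10}$$

Note that $\eta+L\alpha/\kappa\le3/4$.

Suppose $t^*<x$. Since $m(t^*)<m(x)$, we have $\alpha=\mathbb P(X\le t^*)$. By optimality, the right derivative of $\log G$ at $t^*$ is at most $1/(1+s)$. By concavity, $G'\le G/(1+s)$ almost everywhere above $t^*$. Therefore

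$$(1-\eta)q\le\mathbb EG'(X)\le L\alpha+\frac q{1+s}.$$

This gives $s/(1+s)\le\eta+L\alpha/\kappa$, and (10) follows.

Suppose $t^*>x$. Then $\alpha=\mathbb P(X\ge t^*)$ and $s<1$. In the same way, $G'\ge G/(1-s)$ almost everywhere below $t^*$. Hence $(1+\eta)q\ge(q-\alpha)/(1-s)$, which gives $s\le\eta+\alpha/\kappa$. This proves (10).

In particular, all prices with offsets between $x$ and $t^*$ are at most $4$. So $f_z^*\le4$, and $R_x$ is $(1+4L)$-Lipschitz on that segment.

If $s\le\max\{h,8\eta\}$, then $R_x(x)\ge f_z^*-C(h+\eta)$. By (8) and (9), the interval $[x-h,x+h]$ works.

Otherwise $s>h$, and (10) gives $s\le8L\alpha/\kappa$, so $\alpha>0$. Let $t'$ be the point at distance $h$ from $t^*$ in the direction of $x$. Since $m(x)\ge2\alpha$ and $m$ is log-concave, $m(t')\ge\alpha\,2^{h/s}$. The interval between $t^*$ and $t'$ therefore has probability at least

$$m(t')-m(t^*)\ge\alpha\,\frac hs\log2\ge ch.$$

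By (8) with $t=t^*$, this interval works. $\square$

*Proof of Lemma 5.7.* We may again take $n$ large. Condition on $\hat\gamma$ and put $\delta=C\|\hat\gamma-\gamma\|\log n$. Write $X_i=\langle\gamma,z_i\rangle$. With high probability, the following three statements hold.

1. For all $i$, $|X_i|\le C\log n$ and $|\hat X_i-X_i|\le\delta$. This follows from Lemma 5.1.
2. On every block of $k$ consecutive records, the averages of $y_i$ and $G(X_i)$ differ by at most $\sqrt{2\log n/k}$. This follows from Hoeffding's inequality and a union bound.
3. Every interval of probability $\mu\ge C\log n/n$ contains at least $N\mu/4$ of the $X_i$. To see this, cut the line into cells of equal probability of order $\log n/n$. By the Chernoff bound, each cell receives at least half its expected count. The whole cells inside the interval carry at least half its probability.

Put $\delta_z=\delta+|\langle\hat\gamma-\gamma,z\rangle|$. The left side of the claim is at most $C\log n$. We may therefore assume $\delta_z\le1$ and $\mu\ge C\log n/n$. Then every candidate price $p_j$ is at most $C\log n$.

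By statements 1 and 2 and the monotonicity of $G$, we have $\hat G_j\le G(\hat X_j+\delta)$. If $p_j>0$, its true offset is $\hat X_j-\langle\hat\gamma-\gamma,z\rangle$. Hence, for every $j$,

$$f_z(p_j)\ge p_j\hat G_j-Lp_j\delta_z.\tag{11}$$

The records with $\hat X_i\in[a-\delta,b+\delta]$ form a block of at least $N\mu/4$ records, all with $X_i\ge a-2\delta$. The last record $j$ of this block satisfies

$$\hat G_j\ge G(a)-2L\delta-2\sqrt{\frac{8\log n}{N\mu}},\qquad p_j\ge1+x-b-\delta_z.$$

Both $\hat G_j$ and $p_j$ are nonnegative, so $(1+x-b)G(a)-p_j\hat G_j\lesssim(n\mu)^{-1/2}+\delta_z$. The algorithm maximizes $p_j\hat G_j$, and (11) completes the proof. $\square$

## D Proof of Theorem 5.8

All constants in this appendix are universal. Take $z\sim N(0,I_d)$ and $\|\gamma\|=\sigma$. By Gaussian integration by parts, $\mathcal E=1$ is equivalent to the linear condition

$$\int G\,\omega=0,\qquad\omega(t)=(t/\sigma^2-1)\,\pi_X(t).\tag{12}$$

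If $G$ is log-concave, so is $pD(p)$, and (12) then makes $1$ the best single price.

Let $\Lambda$ be the logistic function. Our base instances have the form

$$G(t)=\Lambda\big(g+\psi(t-\bar x)\big),\qquad\psi(0)=0.$$

Here either $\psi(s)=2s$ or $\psi=\psi_\epsilon$. The derivative $\psi_\epsilon'$ equals $7/2$ below $-\epsilon$, equals $1/2$ above $\epsilon$, and is linear in between. We require $|\bar x|\le\sigma^2$ and $0\le\epsilon\le\sigma^2$. Each such $G$ is log-concave and $\frac78$-Lipschitz.

As $\sigma\to0$, we have $\mathbb E[G'(X)-G(X)]\to\Lambda(g)(1-2\Lambda(g))$, uniformly over these choices and over $|g|\le0.1$. The limit changes sign at $g=0$. We can therefore fix a small $\sigma$ with the following properties: each choice of $(\psi,\bar x)$ has some $g\in[-0.1,0.1]$ satisfying (12), with $q\ge0.4$; and $\sigma^2\le1/40$ and $\mathbb P(|X|>1/40)\le0.1$.

Section D.1 gives the term $n^{-1/3}$ for all experiments, and Section D.2 gives it under (a) for non-adaptive ones. Section D.3 gives the term $\min\{1,\sqrt{d/n}\}$ under (a) for all experiments, when $d$ exceeds a constant. For smaller $d$, the first term dominates. The theorem follows by taking the harder instance.

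### D.1 Adaptive experiments

Fix $\gamma$ and take $G(t)=\Lambda(g+2t)$. This satisfies (b) with $x_0=-g/2$, provided $\kappa_0\le m(x_0)$. On $J_0=[1/4,1/2]$ we have $\omega>0$ and $c\le G'\le G-c$.

The optimal offset $t^*(x)$ solves $x=t-1+G(t)/G'(t)$. The right side is smooth with derivative at least $1$, so $t^*(X)$ has a density bounded above and below on $J_0$. For $t$ and $t^*(x)$ in $J_0$, the price $1+x-t$ lies in $[3/4,C]$. Since $\log R_x$ is smooth and strongly concave there,

$$c\,(t-t^*)^2\le R_x(t^*)-R_x(t)\le C\,(t-t^*)^2.\tag{13}$$

*The instances.* Take an interval $J\subseteq J_0$ of length $\ell$. Divide it into $K$ equal groups, each consisting of $K$ equal cells. The *bump* of a cell has two parts. On the left half it is an upward tent of slope $\beta$ and height $H=\beta\ell/(4K^2)$. On the right half it is a downward tent, scaled to make the bump orthogonal to $\omega$. For large $K$, the downward tent has slope at most $2\beta$.

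Independently for each group, add no bump with probability $1/2$, and otherwise add the bump of a uniformly chosen cell. Fix $\beta$ small. For large $K$, every resulting function is increasing and $1$-Lipschitz, and satisfies (b) and (12).

The bumps change $pD(p)$ and its first two derivatives by $O(H)$, uniformly in $p\ge0$. The base revenue has a unique maximum at $1$, has negative second derivative there, and tends to zero at infinity. By (12), $1$ remains a stationary point. So for large $K$ it remains the best single price.

*The loss from missing a bump.* Fix $\ell$ small enough that the upper bound in (13) is at most $H/4$ within a group. If $t^*(x)$ lies in a group with a bump, the oracle earns at least

$$R_x(t^*)-H/4+3H/4=R_x(t^*)+H/2,$$

where $R_x$ is the base revenue. By (13), a price earns more than $R_x(t^*)$ only if its offset lies in a bumped cell within distance $C/K$ of $t^*(x)$. Call this event, for $t^*(x)\in J$, a *hit*. Averaging over the instances, the data and a new customer,

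$$\mathbb E\operatorname{Gap}(\hat p)\ge\frac H2\Big(\frac12\mathbb P(t^*(X)\in J)-\mathbb P(\text{hit})\Big).\tag{14}$$

*Hits are rare.* Let $n_k$ be the expected number of experimental offsets in group $k$, given that this group has no bump. That condition has probability $1/2$, so $\sum_kn_k\le2n$.

Fix the bumps in the other groups. Let $\mathbb P_0$ be the law of the experiment with no bump in group $k$, and $\mathbb P_j$ its law with a bump in cell $j$. Purchase probabilities on $J$ are bounded away from $0$ and $1$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ is at most $CK^{-4}$ times the $\mathbb P_0$-expected number of offsets in cell $j$.

For a fixed new customer, the offset of $\hat p(z)$ lies in at most one cell. Apply Pinsker's inequality and average over $j$ and the other groups. By Jensen's inequality, the offset lies in a bumped cell of group $k$ with probability at most $1/K+C\sqrt{n_k/K^5}$. Only a fraction $C/K$ of customers can have a hit in group $k$. Hence

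$$\mathbb P(\text{hit})\le\frac CK\sum_{k=1}^K\Big(\frac1K+\sqrt{\frac{n_k}{K^5}}\Big)\le\frac CK+C\sqrt{\frac n{K^6}}.$$

Take $K=\lceil C_1n^{1/6}\rceil$ with $C_1$ large. Then (14) is at least $cH\ge cn^{-1/3}$.

### D.2 Non-adaptive experiments under a monotone hazard rate

Fix $\gamma$ and let $\epsilon=c_1n^{-1/3}$ with $c_1$ small. For a non-adaptive experiment, the law of the offsets does not depend on $G$. So some window $[\bar x-\epsilon,\bar x+\epsilon]\subseteq[-\sigma^2,0]$ receives at most $Cn\epsilon$ offsets in expectation. Take the base instance with this $\bar x$ and $\psi=\psi_\epsilon$. On the window, $G\in[0.47,0.53]$, $G'\ge c$ and $-C/\epsilon\le G''\le-c/\epsilon$.

Let $\phi\ge0$ be a fixed smooth function supported on $[-1,1]$ and equal to $1$ on $[-3/4,3/4]$. Define

$$G_\pm(t)=G(t)\pm\beta\epsilon\,(s-\bar s)\,\phi(s),\qquad s=(t-\bar x)/\epsilon.$$

Since $\omega<0$ on the window, some $\bar s\in[-1,1]$ preserves (12). For a small constant $\beta$, both functions are continuously differentiable, increasing, and concave on the window. They are therefore log-concave.

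Let $|x|\le1/40$. For offsets in the window, the price $p=1+x-t$ lies in $[0.95,1.05]$. The base derivative $R_x'=G\,[p\,\psi'(1-G)-1]$ is positive at $s=-1/2$ and negative at $s=1/2$. So the base optimum $t^*$ lies between these two points.

At $t^*$, the revenue under $G_+$ has derivative at least $\beta/2$, and the revenue under $G_-$ has derivative at most $-\beta/2$. Both revenue functions are unimodal, with second derivatives $O(1/\epsilon)$ on the window. Thus every offset at most $t^*$ loses at least $c\epsilon$ under $G_+$, and every offset at least $t^*$ loses at least $c\epsilon$ under $G_-$.

The divergence between the two laws of the data is at most $Cn\epsilon\cdot\epsilon^2=Cc_1^3$. For small $c_1$, their total variation distance is at most $1/2$. The two expected gaps therefore sum to at least $c\epsilon$.

### D.3 Dependence on the dimension

Take $\psi=\psi_0$ and $\bar x=0$. By rotational invariance, the same $G$ satisfies (12) for every $\gamma$ of norm $\sigma$. For $|x|\le1/40$, the concave function $\log R_x$ has left derivative at least $1/2$ and right derivative at most $-1/2$ at $t=0$. Hence

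$$f_z^*-f_z(p)\ge c\min\{|p-1-x|,\ 1\}.\tag{15}$$

For two coefficient vectors $\gamma$ and $\gamma'$, both indices lie in $[-1/40,1/40]$ with probability at least $0.8$. Also $|\langle\gamma-\gamma',z\rangle|\ge\|\gamma-\gamma'\|/2$ with probability at least $0.6$. By (15), the gaps of any policy under $\gamma$ and $\gamma'$ sum to at least $c\|\gamma-\gamma'\|$.

The divergence between Bernoulli laws with means $\Lambda(u)$ and $\Lambda(u')$ is at most $(u-u')^2/8$. Whatever prices are chosen, the divergence between the two experiments is therefore at most $Cn\|\gamma-\gamma'\|^2$.

Let $v$ range over a $\frac12$-separated set of $e^{cd}$ unit vectors in $\mathbb R^{d-1}$. Take $\gamma_v=(\sqrt{\sigma^2-\delta^2},\ \delta v)$, with $\delta=c_2\min\{\sigma,\sqrt{d/n}\}$. A policy whose gap is below a small multiple of $\delta$ determines $v$. For small $c_2$ and large $d$, Fano's inequality shows that any estimate of $v$ fails with probability at least $1/2$ on some instance. On that instance the expected gap is at least $c\delta$. $\square$

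## E Proof of Theorem 6.1

*Part 1.* Take an instance $(\gamma,G)$ from Section D.3 and put $\lambda=1/(1+\eta_0)$. The instance $(\lambda\gamma,\ G(\cdot/\lambda))$ generates the same records at price $1$. Its demand function is log-concave and $2$-Lipschitz, and its elasticity is $1+\eta_0$.

Let $x=\langle\gamma,z\rangle$ with $|x|\le1/40$. The derivative bounds behind (15) remain true for $\lambda\in[2/3,1]$. So (15) holds in the second instance with $\lambda x$ in place of $x$. The two gaps therefore sum to at least

$$c\,(1-\lambda)\,\mathbb E\big[|X|\,\mathbf 1\{|X|\le1/40\}\big]\ge c\eta_0.$$

*Part 2.* Let $a=\sqrt3$, let $z$ be uniform on $[-a,a]^d$, and let $X=z_1$. Let $\tau$ be the tent of slope $1/2$ and height $1/8$ supported on $[-a-\frac12,-a]$. Define

$$G_1(t)=\min\{1,e^t/10\},\qquad G_2=(1+\tau)\,G_1.$$

Both are $1$-Lipschitz distribution functions. They agree on the support of $X$, and $q>0.15$.

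We first check that $1$ is the best single price in both instances. Consider a price $1+\Delta$. Under $G_1$, demand is at most $qe^{-\Delta}$, so revenue is at most $q$. The same holds under $G_2$ when $\Delta\le0$. For $\Delta>0$, the probability density proportional to $e^t$ on $[-a,a]$ is at most $1.04$, and $\int_{-a-\Delta}^{-a}\tau\le\min\{\Delta^2/4,1/32\}$. Demand under $G_2$ is therefore at most

$$qe^{-\Delta}\big(1+\min\{\Delta^2/3,\ 1/12\}\big)\le\frac q{1+\Delta}.$$

Now take a customer with $x\in[-a,-a+1/8]$. Under $G_1$, her unique optimal price is $1$. Under $G_2$, let $\Delta=x+a+1/4\le3/8$. Relative to price $1$, the price $1+\Delta$ multiplies her expected revenue by $\frac98(1+\Delta)e^{-\Delta}>1.06$.

No price is thus optimal for her in both instances. The sum of her two gaps is positive and continuous in $(x,p)$, and it stays bounded away from zero as $p\to\infty$. It is therefore at least a positive constant. These customers form a constant fraction of the population, which completes the proof. $\square$
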